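# Self-supervised learning from delayed feedback in dendritic cortical microcircuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic models of error backpropagation rely on lateral inhibition cancelling top-down excitation exactly, in both size and timing. Yet excitation travels between areas while inhibition stays local. Here we ask what the microcircuit of Sacramento et al. learns when the two arrive at different times. We show that, with its plasticity rules unchanged, it performs slow feature analysis. For weak feedback, fast top-down and lateral plasticity and a wide upper area, the nonlinear circuit driven by Gaussian input obeys a closed matrix equation. The lengths and overlaps of its receptive fields are conserved, so the representation cannot collapse. Under explicit conditions, which include random initial weights and white, time-reversible input, the receptive fields converge from almost every starting point to the slowest subspace of the stimulus. No teacher or weight symmetry is needed. A weak teacher is overruled, and for short delays the result extends to irreversible stimuli. The sign of the timing error matters: early inhibition yields stable self-supervised learning, whereas late inhibition drives the weights to grow. A circuit designed for supervised credit assignment thus already contains a self-supervised learner.

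## Introduction

An animal that sits and watches its surroundings receives no instruction, yet its cortex adapts to what it sees. One proposed guide for such learning is slowness: the causes that matter tend to change more slowly than the sensory signals they produce (Földiák, 1991; Wiskott and Sejnowski, 2002). Circuit models of this principle have developed largely apart from models of supervised credit assignment.

In the supervised model of Sacramento et al. (2018a,b), interneurons learn to cancel the top-down input to the apical dendrites of pyramidal neurons. What remains is a backpropagated error, and without a teacher learning stops. The authors point out that cancellation should be accurate in time as well as in amplitude, although cortical feedback can take tens to hundreds of milliseconds. Their equations contain no such delays, and the tight matching between interneurons and pyramidal cells is still regarded as a requirement of this class of models (von Hünerbein et al., 2026).

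Here we ask what the circuit learns if the timing is *not* matched. When inhibition comes first, the interneurons must infer from present activity a signal that was generated in the past. They cannot do so perfectly, and the residual drives plasticity at the basal synapses. We prove that this plasticity moves the hidden neurons to the slowest features of their input.

We first derive an exact learning equation for nonlinear neurons and determine its long-time behaviour. We then show that finite circuits follow this equation, with or without a teacher. Finally, we reverse the order of excitation and inhibition. All results are analytical, and proofs are given in the Supplementary information (SI).

## Results

### Delayed feedback leaves a residual in the apical dendrite

We study the first hidden area of the circuit (see Methods for the full model). Its $n$ pyramidal neurons receive a stationary, zero-mean input $x(t)\in\mathbb R^d$, $n<d$, through basal weights $A$ of rank $n$. We call the rows $A_i$ receptive fields. The basal voltages are $a=Ax$, the transfer function is $\phi$, and $a_s$ stands for $a(t-s)$.

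Hidden activity returns to the apical dendrites along two routes. It comes back as excitation through the upper area after a delay $\Delta>0$, and as inhibition through the interneurons after a delay $\delta\ge0$.

Top-down synapses learn to predict the somatic rate. If the upper area is wide, they converge to the drive $f$ defined componentwise by
$$\phi(f(a_\Delta))=\mathrm E[\phi(a)\mid a_\Delta].$$
Lateral synapses learn to silence the dendrite, so they subtract the best available estimate of this drive. For weak feedback, the apical voltage $v$ and the basal weights then obey
$$v=f(a_\Delta)-\mathrm E[f(a_\Delta)\mid a_\delta],\qquad \dot A=\mathrm E\big[(\phi'(a)\odot v)\,x^T\big].\tag{1}$$
The dot refers to learning time and $\odot$ is the componentwise product. Theorem 4 derives Eq. 1 from the finite circuit for $\delta=0$. For linear neurons, the conditional expectations are replaced by linear regressions, and the forward weights to the upper area need only have rank $n$.

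If $\delta=\Delta$, then $v=0$ and nothing is learned, as in the original model. Until the last subsection we take local inhibition to be instantaneous, $\delta=0$.

### Learning rotates receptive fields without collapsing them

Define
$$C=\mathrm E[x(t)x(t)^T]\succ0,\quad \Gamma=\mathrm E[x(t)x(t-\Delta)^T],\quad S=ACA^T,\quad H=A\Gamma A^T,\quad G=HS^{-1}.$$

**Theorem 1.** *For any input for which $f(a_\Delta)$ is square-integrable, Eq. 1 conserves $AA^T$. If the input is Gaussian, then*
$$\dot A=D\,G\,\big(A\Gamma^T-H^TS^{-1}AC\big),\tag{2}$$
*where $D=D(A)$ is the positive diagonal matrix of Eq. S3. For linear neurons, Eq. 2 holds with $D=I$ for any square-integrable input.*

The lengths of the receptive fields and the angles between them therefore never change. Moreover, the nonlinearities of all three neuronal populations reduce to a single positive gain per hidden neuron. The forward weights to the upper area drop out altogether.

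### Hidden neurons learn the slowest features of their input

Suppose that $\Gamma$ is symmetric, as it is for time-reversible input. Slow feature analysis looks for row vectors $e_j$ with $e_j\Gamma=\tau_je_jC$, where $\tau_j$ is the autocorrelation of the feature $e_jx$ at lag $\Delta$. We assume
$$1>\tau_1\ge\dots\ge\tau_n>\tau_{n+1}\ge\dots\ge\tau_d>0$$
and call the span of $e_1,\dots,e_n$ the *slow subspace*. For $\Sigma\succ0$, let $\mathcal M_\Sigma=\{A:AA^T=\Sigma\}$.

**Theorem 2.** *Suppose that $DS+SD\succ0$ on $\mathcal M_\Sigma$. Then every solution of Eq. 2 in $\mathcal M_\Sigma$ converges. For almost every initial condition in $\mathcal M_\Sigma$, the limiting receptive fields span the slow subspace. The hypothesis holds in each of the following cases:*

1. *The input is white, $C=I$, and $\Sigma$ is diagonal.*
2. *$\|C-I\|$ and $\|\Sigma-I\|$ are below a positive constant that depends only on $\phi$.*
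3. *The neurons are softplus units, $C$ and $\Sigma$ are arbitrary, and $\tau_d$ is close enough to 1, depending on $C$ and $\Sigma$.*
4. *The neurons are linear, or $n=1$.*

Cases 1 and 2 allow any delay consistent with the assumed spectrum, and they allow saturating neurons. Case 2 covers independent $\mathcal N(0,1/d)$ initial weights with probability tending to one as $d/n\to\infty$. Case 3 covers the transfer function of the original regression task, with arbitrarily correlated inputs and a short delay.

Top-down plasticity is what fixes the direction of learning. To see this, take linear neurons with $C=\Sigma=I$, forward weights $W$ and *frozen* top-down weights $B$. If the symmetric part of $BW$ is positive definite, the circuit finds the slowest features. If it is negative definite, the circuit finds the $n$ fastest ones, given a spectral gap there (SI). The learned feedback needs no such alignment.

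### Short delays extend the result to irreversible stimuli

Moving and oscillating stimuli are not time-reversible. We model them as a white Ornstein–Uhlenbeck process, for which $C=I$ and $\Gamma=e^{-\Delta L}$ with $L+L^T\succ0$. Order the eigenvalues of $L$ by increasing real part and assume $\operatorname{Re}\ell_n<\operatorname{Re}\ell_{n+1}$. This splits $\mathbb R^d$ into two $L$-invariant subspaces: a slow one of dimension $n$ and a fast one. Throughout, $\xi$ denotes a standard normal variable.

**Theorem 3.** *Suppose that initially $\mathrm E\,\phi'(\|A_i\|\xi)$ is the same for all $i$, and that no nonzero combination of the receptive fields lies in the fast subspace. Then there is $\Delta_0>0$, depending on the initial weights, such that for every $0<\Delta<\Delta_0$ the span of the receptive fields under Eq. 2 converges exponentially to the slow subspace.*

The first condition holds if the receptive fields have equal length, and always for softplus neurons. The second holds for almost every orientation. The end point does not depend on $\Delta$, so an arbitrarily short delay suffices.

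### Finite circuits follow the same trajectory and ignore a weak teacher

The circuit of the Methods has $p$ upper-area neurons, $p$ interneurons and feedback strength $\lambda$. Its top-down and interneuron-to-pyramidal synapses learn at rate $\kappa$. All five types of synapse are plastic, and the upper area is nudged by an arbitrary teacher. Write $A^{p,\kappa,\lambda}$ for its basal weights.

**Theorem 4.** *In the setting of Theorem 2 or 3, let the input be Gaussian and let $\phi$ be non-affine with $\phi'$ bounded away from zero. Draw the weights and thresholds of the upper neurons independently from a distribution with full support. Let $A$ solve Eq. 2 with the same initial condition. Then almost surely, for every learning time $T$ and every teacher,*
$$\lim_{p\to\infty}\ \limsup_{\kappa\to\infty}\ \limsup_{\lambda\to0}\ \sup_{[0,T]}\big\|A^{p,\kappa,\lambda}-A\big\|=0 .$$

The condition on $\phi$ is met by adding an arbitrarily small linear leak to the softplus or logistic function. Together with Theorems 2 and 3, this shows that finite circuits come as close to the slow subspace as desired.

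The limit $\lambda\to0$ is the one in which the original circuit approximates backpropagation. The teacher, however, enters the apical voltage at order $\lambda$, whereas a fixed delay enters at order one. The same limit now gives slow feature analysis, whatever the task.

### Early inhibition is stable and late inhibition is not

We now let $\delta$ vary. Let $\mathrm E[x(t)x(t-s)^T]=e^{-sL}$ for $s\ge0$, where $L$ is symmetric with eigenvalues $0<\ell_1\le\dots\le\ell_n<\ell_{n+1}\le\dots\le\ell_d$.

**Theorem 5.** *For linear neurons, Eq. 1 behaves as follows.*

1. *If $\delta<\Delta$, then $Ae^{\delta L}A^T$ is conserved, and almost every solution converges to receptive fields that span the slow subspace.*
2. *If $\delta=\Delta$, then $\dot A=0$.*
3. *If $\delta>\Delta$, then every solution diverges exponentially:*
$$\frac{d}{dt}\log\det H\ \ge\ 2n\,e^{-2\Delta\ell_d}\big(1-e^{-2(\delta-\Delta)\ell_1}\big).$$

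*For nonlinear neurons and Gaussian input, uniformly on compact sets of full-rank $A$,*
$$\frac{d}{dt}\|A_i\|^2=4\max(\delta-\Delta,0)\,(ALA^T)_{ii}\;\mathrm E\big[\xi^2\phi'(\|A_i\|\xi)\big]+O\big((\Delta+\delta)^{3/2}\big).\tag{3}$$

Exact timing is thus the boundary between two regimes. To first order in the delays, early inhibition leaves the length of every receptive field unchanged, while late inhibition increases it, for any transfer function in our class.

## Discussion

We have shown that a timing mismatch gives the dendritic error microcircuit a different, well-defined computation. Top-down synapses learn to predict the present from the past, and lateral synapses learn to infer that prediction from the present. Basal synapses use the remainder to find slow features.

These results have limits. We average plasticity over the input, and we require top-down and interneuron-to-pyramidal synapses to learn faster than basal ones. In the original simulations, top-down synapses were slow or frozen. For finite circuits our statement covers bounded learning times only. For nonlinear neurons, the convergence results need Gaussian input, so only the conservation law carries over to deeper areas. We do not know whether the condition on $DS+SD$ can be removed.

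**Experimental predictions.**

(1) *Learning during passive exposure.* Where inhibition precedes feedback, receptive fields should rotate towards slow stimulus components while keeping their mutual overlaps. Blocking the influence of apical dendrites on the soma should stop this rotation.

(2) *Asymmetric effects of timing.* Inhibition through somatostatin-expressing interneurons is itself delayed (Silberberg and Markram, 2007). Slowing it beyond the feedback latency should potentiate basal weights, whereas speeding it up should not.

(3) *Apical activity after learning.* Apical dendrites should remain active once the weights have converged, because the past is never fully determined by the present. Apical activity alone would then not indicate a task error.

**Comparison to previous approaches.** Work on timing in error-driven circuits has mostly sought to remove lags (Haider et al., 2021; Max et al., 2024) or to measure how much delay can be tolerated (Bacvanski et al., 2025). Delays have been put to use for supervised sequence learning (Kriener et al., 2024) and as a source of self-supervision in a laminar model (Nejad et al., 2025). Other networks learn slow or predictive features with rules designed for that purpose (Földiák, 1991; Halvagal and Zenke, 2023), including a network of linear neurons derived from the slow feature objective (Lipshutz et al., 2020). Here the rules were designed for backpropagation, and convergence is proved for nonlinear neurons.

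Mathematically, the closest work concerns self-predictive learning (Grill et al., 2020; Tian et al., 2021). For linear neurons, white input, orthonormal weights and symmetric $\Gamma$, Eq. 2 is the equation of Tang et al. (2023). The conservation of $AA^T$ and the trace objective used below are theirs in that setting; see also Ni et al. (2024). They proved that the objective increases and left convergence open. Arbel et al. (2026) characterise the equilibria of self-distillation with nonparametric encoders, and their stability, in terms of canonical correlations.

Our results go beyond these by giving an exact reduction and almost-sure convergence when the encoder, the predictor and the feedback are all nonlinear. They also cover irreversible input at short delays. In addition, the factor $G$, which those algorithms obtain by backpropagating through the predictor, is supplied here by local top-down plasticity.

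## Methods

**Neuron and network model.** We use the steady-state voltages of Sacramento et al. (2018a), absorb dendritic attenuation into the weights, and add conduction delays. Our $A,W,B,V,Q$ are their $\mathbf W^{\rm PP}_{1,0},\mathbf W^{\rm PP}_{2,1},\mathbf W^{\rm PP}_{1,2},\mathbf W^{\rm IP}_{1,1},\mathbf W^{\rm PI}_{1,1}$. The hidden, upper and interneuron somata and the apical dendrite satisfy
$$
\begin{aligned}
u(t)&=a(t)+\lambda v(t), & r(t)&=\phi(u(t)),\\
u^{\uparrow}(t)&=(1-\lambda)\,W r(t-\Delta_1)+\lambda\,y(t), & r^{\uparrow}(t)&=\phi(u^{\uparrow}(t-\Delta_2)),\\
u^{\rm I}(t)&=(1-\lambda)\,V r(t-\delta)+\lambda\,u^{\uparrow}(t-\Delta_2), & r^{\rm I}(t)&=\phi(u^{\rm I}(t)),\\
v(t)&=B r^{\uparrow}(t)+Q r^{\rm I}(t).
\end{aligned}
$$
Here $\Delta=\Delta_1+\Delta_2$. The teacher $y$ is square-integrable and jointly stationary with $x$. A constant unit is appended to the presynaptic rates of $W,V,B,Q$ to provide thresholds. Initially $V=W$, as in the self-predicting state, while $B$ and $Q$ are arbitrary.

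**Synaptic plasticity.** We use the dendritic predictive rules of the original model (after Urbanczik and Senn, 2014), averaged over the stationary activity:
$$
\begin{aligned}
\dot A&=\lambda^{-1}\,\mathrm E\big[(\phi(u)-\phi(a))\,x^T\big],\\
\dot W&=\eta_W\,\mathrm E\big[(\phi(u^{\uparrow})-\phi(Wr_{\Delta_1}))\,r_{\Delta_1}^T\big], &
\dot V&=\eta_V\,\mathrm E\big[(\phi(u^{\rm I})-\phi(Vr_{\delta}))\,r_{\delta}^T\big],\\
\dot B&=\kappa\,\mathrm E\big[(\phi(u)-\phi(Br^{\uparrow}))\,(r^{\uparrow})^T\big], &
\dot Q&=-\kappa\,\mathrm E\big[v\,(r^{\rm I})^T\big].
\end{aligned}
$$
Here $r_s=r(t-s)$, and $\eta_W,\eta_V$ are fixed. The factor $\lambda^{-1}$ is the scaling between areas used in the original classification experiments.

**Transfer functions.** We assume that $\phi\in C^3$, that $0<\phi'\le K$ and $|\phi''|,|\phi'''|\le K\phi'$, and that $\phi'$ is either log-concave or bounded away from zero. This includes the identity, and the softplus and logistic functions with or without a linear leak.

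## Supplementary information

### Supplementary analysis

Gradients and inner products of matrices refer to the Frobenius inner product. The symbols $c,c',\dots$ denote positive constants.

**The learned top-down drive.** For $s\ge0$, let
$$\psi_s(z)=\phi^{-1}\big(\mathrm E\,\phi(z+s\xi)\big),\qquad\text{so that}\qquad \psi_s'(z)=\frac{\mathrm E\,\phi'(z+s\xi)}{\phi'(\psi_s(z))}>0.\tag{S1}$$
This derivative is bounded. That is immediate if $\phi'$ is bounded away from zero. If $\phi'$ is log-concave, then $\phi'\circ\phi^{-1}$ has the nonincreasing derivative $(\phi''/\phi')\circ\phi^{-1}$ and is concave. Jensen's inequality then gives $\psi'_s\le1$.

Gaussian integration by parts gives $\partial_s\psi_s=s\,\mathrm E\phi''(z+s\xi)/\phi'(\psi_s)$. Hence $|\partial_s\psi_s|\le Ks\psi_s'$, and
$$\sup_z|\psi_s(z)-z|=O(s^2).\tag{S2}$$
Differentiating once more,
$$\partial_z\psi_s'=\frac{\mathrm E\phi''}{\phi'(\psi_s)}-(\psi_s')^2\,\frac{\phi''(\psi_s)}{\phi'(\psi_s)},\qquad \partial_s\psi_s'=\frac{s\,\mathrm E\phi'''}{\phi'(\psi_s)}-\psi_s'\,\partial_s\psi_s\,\frac{\phi''(\psi_s)}{\phi'(\psi_s)}.$$
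Both are continuous, and bounded for bounded $s$. With $\xi'$ an independent copy of $\xi$, the function
$$\gamma(\sigma,s)=\mathrm E\big[\phi'(\sigma\xi'+s\xi)\,\psi_s'(\sigma\xi')\big]$$
is therefore positive and $C^1$ on $[0,\infty)^2$, and $\gamma(\sigma,0)=\mathrm E\phi'(\sigma\xi)$.

For Gaussian input, $a_i=(Ga_\Delta)_i+s_i\xi$ with $\xi$ independent of $a_\Delta$. The first term has variance $\sigma_i^2=(HS^{-1}H^T)_{ii}$, and $s_i^2=S_{ii}-\sigma_i^2$. Thus $f_i(a_\Delta)=\psi_{s_i}((Ga_\Delta)_i)$. We set
$$D=\operatorname{diag}\big(\gamma(\sigma_i,s_i)\big).\tag{S3}$$
This matrix is $C^1$ in $A$ wherever all $\sigma_i$ and $s_i$ are positive.

**Conservation law and closed equation (Theorem 1).** For $\delta=0$ we have $\mathrm E[v\mid a]=0$. Hence $(\dot AA^T)_{ij}=\mathrm E[\phi'(a_i)a_jv_i]=0$, and $AA^T$ is constant.

For Gaussian input, write $x=CA^TS^{-1}a+x_\perp$, where $x_\perp$ is centred and independent of $a$. The first term contributes nothing to $\dot A$, since $\mathrm E[v\mid a]=0$. The lateral part of $v$ is a function of $a$, so it contributes nothing against $x_\perp$. We are left with
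$$\dot A_i=\mathrm E\big[\phi'(a_i)f_i(a_\Delta)\,x_\perp^T\big].$$
Now integrate by parts. Since $\mathrm E[a\,x_\perp^T]=0$, only the derivatives of $f_i$ appear. We also have $\mathrm E[a_\Delta x_\perp^T]=A\Gamma^T-H^TS^{-1}AC$. Therefore
$$\dot A=M\,(A\Gamma^T-H^TS^{-1}AC),\qquad M_{ij}=\mathrm E[\phi'(a_i)\,\partial_jf_i(a_\Delta)].\tag{S4}$$
Inserting $f_i=\psi_{s_i}((Ga_\Delta)_i)$ gives $M=DG$.

For linear neurons, $v=G(a_\Delta-H^TS^{-1}a)$. Taking $\mathrm E[vx^T]$ gives Eq. 2 with $D=I$, and $\mathrm E[va^T]=0$ gives the conservation law. ∎

**An ascent lemma.** Let $\Gamma$ be symmetric, and put
$$R=A\Gamma-GAC,\qquad J_k=\operatorname{tr}\big[(S^{-1}H)^k\big].$$
These functions are analytic on full-rank matrices. Differentiating $S$ and $H$ gives
$$\nabla J_1=2S^{-1}R,\qquad \nabla J_2=4S^{-1}GR.\tag{S5}$$

*Lemma.* Assume $\tau_n>\tau_{n+1}$. Let $J=J_1$, or let $J=J_2$ and $\tau_d>0$. Consider the flow $\dot A=\mathcal K_A\nabla J(A)$, where $\mathcal K_A$ is a linear operator that is $C^1$ in $A$. Suppose that the flow conserves $ANA^T$ for some $N\succ0$. Suppose also that $\langle X,\mathcal K_AX\rangle>0$ for all $X\ne0$ and all $A$ in $\mathcal M=\{ANA^T=\Sigma\}$, where $\Sigma\succ0$. Then every solution in $\mathcal M$ converges, and for almost every initial condition in $\mathcal M$ the limit spans the slow subspace.

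*Proof.* The manifold $\mathcal M$ is compact, so $\dot J\ge c\|\nabla J\|^2$ and $\|\dot A\|\le c'\|\nabla J\|$ on it. Near an accumulation point with value $J_*$, the Łojasiewicz inequality gives $|J-J_*|^\theta\le c''\|\nabla J\|$ for some $\theta<1$. The remaining length of the trajectory is then bounded by a multiple of $|J-J_*|^{1-\theta}$. So the trajectory converges to a critical point $A_*$ (Absil et al., 2005).

At $A_*$ we have $R=0$; for $J_2$ this uses that $G$ is invertible. The row space of $A_*$ is therefore invariant under $\Gamma C^{-1}$, and it is spanned by $n$ members of some $C$-orthonormal eigenbasis $(e_j)$.

Suppose this is not the slow subspace. By the gap, there are an included $e_i$ and an excluded $e_j$ with $\tau_j>\tau_i$. Replace $e_i$ by $e_i\cos\alpha+e_j\sin\alpha$. Since $J_k$ depends only on the row space, it becomes
$$\text{const}+\big(\tau_i+(\tau_j-\tau_i)\sin^2\alpha\big)^k,$$
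which has a positive second derivative at $\alpha=0$. So the Hessian $\mathcal H$ of $J$ at $A_*$ has a positive eigenvalue.

The linearised flow is $\dot X=\mathcal K\mathcal HX$. Let $h$ be the smallest positive eigenvalue of $\mathcal H$. The form $q(X)=\langle X,\mathcal HX\rangle$ satisfies
$$\dot q\ge2c\|\mathcal HX\|^2\ge2ch\,q .$$
Any solution that starts with $q>0$ grows exponentially, so $\mathcal K\mathcal H$ has an eigenvalue with positive real part. Differentiating the conservation law at $A_*$ shows that the range of $\mathcal K\mathcal H$ is tangent to $\mathcal M$. This eigenvalue therefore belongs to the flow on $\mathcal M$.

We finish as in Lee et al. (2019). By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), each such equilibrium has a neighbourhood in which all forward orbits of the time-one map that never leave lie on a $C^1$ submanifold of positive codimension. Countably many such neighbourhoods cover these equilibria. The initial conditions that converge to one of them thus lie in countably many preimages of null sets under $C^1$ diffeomorphisms, and they form a null set. ∎

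**Convergence to the slow subspace (Theorem 2).** From $\tau_dS\preceq H\preceq\tau_1S$ we get
$$\tau_d^2S\preceq HS^{-1}H\preceq\tau_1^2S.$$
All $\sigma_i$ and $s_i$ are therefore positive, and $D$ is $C^1$. By Eq. S5, Eq. 2 reads
$$\dot A=DGR=\tfrac14\,DS\,\nabla J_2 .$$
The lemma applies with $N=I$ whenever $DS+SD\succ0$. It remains to check the four cases.

1. Here $S=\Sigma$, and both $D$ and $S$ are positive and diagonal.
2. If both norms are at most $\varepsilon\le1$, then $\|S-I\|\le3\varepsilon$ and $\sigma_i^2+s_i^2\le4$. Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $\gamma$ on that quarter disc. Then $DS+SD\succeq(2\gamma_--6\varepsilon\gamma_+)I$, which is positive definite for $\varepsilon<\gamma_-/(3\gamma_+)$.
3. For softplus neurons, with or without leak, $\phi'(u)+\phi'(-u)$ is constant. So $\gamma(\sigma,0)$ does not depend on $\sigma$. On $\mathcal M_\Sigma$, both $S$ and $S^{-1}$ are bounded, and $s_i^2\le(1-\tau_d^2)S_{ii}$. Hence $D$ tends uniformly to a positive multiple of $I$ as $\tau_d\to1$.
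4. Here $D$ is a positive multiple of $I$. ∎

For independent $\mathcal N(0,1/d)$ weights, $\|\Sigma-I\|\to0$ in probability as $d/n\to\infty$. Given $\Sigma$, the weights are uniform on $\mathcal M_\Sigma$, so case 2 applies.

For linear neurons with frozen top-down weights, Eq. S4 holds with $M=BW$. If $C=\Sigma=I$, this gives $\dot A=\frac12BW\nabla J_1$. The two claims in the main text follow from the lemma, applied to $\Gamma$ and to $-\Gamma$.

**Irreversible stimuli (Theorem 3).** We use the classical Riccati coordinates for subspace flows (Helmke and Moore, 1994). Choose a real invertible $\Xi$ with
$$L^T=\Xi^{-1}\operatorname{diag}(L_1,L_2)\,\Xi,$$
where $L_1$ carries $\ell_1,\dots,\ell_n$. The first $n$ rows of $\Xi$ span the slow subspace, and the others span the fast one. Write $A=[Y_1,Y_2]\,\Xi$. By assumption $Y_1$ is initially invertible. Put $X=Y_1^{-1}Y_2$; we must show that $X\to0$ exponentially.

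Eq. 2 has the form $\dot A=DG\,Ae^{-\Delta L^T}-M'A$ for an $n\times n$ matrix $M'$. This second term cancels from the equation for $X$, leaving
$$\dot X=Y_1^{-1}DG\,Y_1\,\big(Xe^{-\Delta L_2}-e^{-\Delta L_1}X\big).\tag{S6}$$

The operator $\mathcal SX=L_1X-XL_2$ has eigenvalues $\ell_i-\ell_j$ with $i\le n<j$, all of negative real part. Choose a positive definite quadratic form $q$ whose derivative along $\dot X=\mathcal SX$ is at most $-\|X\|^2$. Let $\Omega$ be the set of $A\in\mathcal M_\Sigma$ with $Y_1$ invertible and $q(X)\le q(X(0))$.

On $\Omega$, the matrix $Y_1$ is bounded because $A$ is. Its inverse is bounded too, because
$$Y_1^{-1}\Sigma\,Y_1^{-T}=[I,X]\,\Xi\,\Xi^T[I,X]^T.$$
So $\Omega$ is compact.

As $\Delta\to0$, we have $G\to I$ and $s_i\to0$ uniformly on $\mathcal M_\Sigma$. The lengths $\|A_i\|$ are conserved, so $D\to\gamma_0I$, where $\gamma_0=\mathrm E\phi'(\|A_i\|\xi)$. For small $\Delta>0$, all $\sigma_i$ are positive, and all $s_i$ are positive because $\|e^{-\Delta L}\|<1$. The flow is therefore well defined.

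Eq. S6 now becomes $\dot X=\Delta(\gamma_0\mathcal S+\mathcal E)X$, where the operator norm of $\mathcal E$ tends to zero uniformly on $\Omega$. For $\Delta<\Delta_0$ this gives $\dot q\le-c\Delta\,q$ on $\Omega$. The solution stays in $\Omega$, and $X$ decays exponentially. ∎

**From the finite circuit to the reduced equation (Theorem 4).** We take the three limits in turn.

*Weak feedback.* Fix $p$ and $\kappa$, and restrict the weights to a bounded set. Since $\phi$ is Lipschitz and delays preserve the $L^2$ norm, the map $u\mapsto a+\lambda v[u]$ is a contraction on stationary square-integrable processes for small $\lambda$. Its fixed point is the stationary activity. All voltages and rates are within $O(\lambda)$ in $L^2$ of their values at $\lambda=0$, whatever the teacher.

Let $v^0$ be the apical voltage at $\lambda=0$, which has finite moments of all orders. Then, componentwise,
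$$\big|\lambda^{-1}(\phi(a+\lambda v)-\phi(a))-\phi'(a)v^0\big|\le K|v-v^0|+K^2\lambda|v^0|^2 .$$
The plasticity rules are therefore uniformly within $O(\lambda)$ of the system
$$
\begin{aligned}
\dot A&=\mathrm E[(\phi'(a)\odot v^0)\,x^T], & \dot W&=\dot V=0,\\
\dot B&=\kappa\,\mathrm E[(\phi(a)-\phi(B\zeta_\Delta))\,\zeta_\Delta^T], & \dot Q&=-\kappa\,\mathrm E[v^0\zeta_0^T].
\end{aligned}
$$
Here we used $V=W$. The vector $\zeta_s=\zeta(a_s)$ collects the constant 1 and the functions $\phi(w_k\cdot\phi(a_s)+b_k)$, $k\le p$, where $w_k$ and $b_k$ are the weights and threshold of upper neuron $k$. Also $v^0=B\zeta_\Delta+Q\zeta_0$. This system is $C^2$, so Gronwall's inequality gives convergence on $[0,T]$ as $\lambda\to0$.

*Fast top-down and lateral synapses.* Let $\mathcal F_p$ be the span of the components of $\zeta$. Since $a$ has full support, the linear relations among these components do not depend on $A$. The corresponding parts of $B$ and $Q$ neither change nor affect the system, so we may assume $\mathrm E[\zeta\zeta^T]\succ0$.

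Let $\Phi'=\phi$ and $\phi'\ge c>0$. For fixed $A$, row $i$ of $B$ follows the gradient flow of the strongly convex functional
$$\mathcal L_i(g)=\mathrm E\big[\Phi(g(a_\Delta))-\phi(a_i)\,g(a_\Delta)\big],\qquad g\in\mathcal F_p .$$
The matrix $Q$ follows a stable linear equation driven by $B$. This cascade has a globally exponentially stable equilibrium that depends smoothly on $A$, with stability constants uniform on compact sets.

Under these conditions, Tikhonov's theorem (Khalil, 2002, Theorem 11.1) states that, as $\kappa\to\infty$, the slow variable converges uniformly on $[0,T]$ to the solution with the fast variables at equilibrium. That solution obeys $\dot A=\mathrm E[(\phi'(a)\odot v^p)x^T]$, where
$$v_i^p=(I-\Pi_p)\,f_i^p(a_\Delta).$$
Here $f_i^p$ minimises $\mathcal L_i$ over $\mathcal F_p$, and $\Pi_p$ is the $L^2$ projection onto $\{g(a):g\in\mathcal F_p\}$.

*Wide upper area.* Since $\mathrm E[\phi(a_i)\mid a_\Delta]=\phi(f_i)$ and $c\le\phi'\le K$,
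$$\tfrac c2\|g-f_i\|^2\le\mathcal L_i(g)-\mathcal L_i(f_i)\le\tfrac K2\|g-f_i\|^2 .$$
Norms and distances are in $L^2(\mathcal N(0,S))$. Put $\bar f_i(a)=\mathrm E[f_i(a_\Delta)\mid a]$. Then $\Pi_pf_i(a_\Delta)=\Pi_p\bar f_i(a)$, and so
$$\|v_i^p-v_i\|\le\sqrt{K/c}\ \operatorname{dist}(f_i,\mathcal F_p)+\operatorname{dist}(\bar f_i,\mathcal F_p).\tag{S7}$$

By Hornik (1991, Theorem 1), if $\chi$ is bounded and nonconstant, the functions $\chi(w\cdot h+b)$ span a dense subspace of $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^n$. Since $\phi$ is Lipschitz and not affine, some difference $\chi=\phi(\cdot+\beta)-\phi$ qualifies. Take $\mu$ to be the law of $h=\phi(a)$, which determines $a$. The features depend continuously on $(w,b)$ in $L^2$, and the sequence $(w_k,b_k)$ is almost surely dense. Hence the right side of Eq. S7 tends to zero for every $A$.

That right side is nonincreasing in $p$. It is also upper semicontinuous in $A$, since each distance is an infimum of continuous functions. By Dini's theorem, it tends to zero uniformly on a compact neighbourhood of the trajectory of Eq. 2 on $[0,T]$.

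By the Cauchy–Schwarz inequality, the vector fields converge uniformly there to that of Eq. 2, which is $C^1$. Gronwall's inequality shows that, for large $p$, the reduced solution exists on $[0,T]$ and converges to $A$. This also supplies the existence on $[0,T]$ needed in the two preceding steps. ∎

**Early and late inhibition (Theorem 5).** Write $T_s=e^{-sL}$ and $H_s=AT_sA^T$, so that $H=H_\Delta$ and $S=H_0$. Let $\varepsilon=|\Delta-\delta|$. For linear neurons, $v=G(a_\Delta-H_\varepsilon S^{-1}a_\delta)$, and so
$$\dot A=HS^{-1}\big(AT_\Delta-H_\varepsilon S^{-1}AT_\delta\big).\tag{S8}$$
This vanishes if $\delta=\Delta$.

If $\delta<\Delta$, Eq. S8 becomes
$$\dot A=HS^{-1}(AT_\varepsilon-H_\varepsilon S^{-1}A)\,T_\delta=\tfrac12\,H\,(\nabla J)\,T_\delta,\qquad J=\operatorname{tr}(S^{-1}H_\varepsilon).$$
The first form gives $\dot AT_\delta^{-1}A^T=0$, which is the conservation law. The operator $X\mapsto HXT_\delta$ is positive definite. The lemma therefore applies, with $T_\varepsilon$ in place of $\Gamma$ and $N=T_\delta^{-1}$.

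If $\delta>\Delta$, put $\tilde H_s=S^{-1/2}H_sS^{-1/2}$. Then
$$\frac d{dt}\log\det H=2\operatorname{tr}\big(H^{-1}\dot AT_\Delta A^T\big)=2\operatorname{tr}\big(\tilde H_{2\Delta}-\tilde H_\varepsilon\tilde H_{2\Delta+\varepsilon}\big).$$
All these matrices are positive definite, and
$$\tilde H_\varepsilon\preceq e^{-\varepsilon\ell_1}I,\qquad \tilde H_{2\Delta+\varepsilon}\preceq e^{-\varepsilon\ell_1}\tilde H_{2\Delta},\qquad \tilde H_{2\Delta}\succeq e^{-2\Delta\ell_d}I.$$
This gives the stated bound. Solutions exist for all times, because $\|\dot A\|\le2\|A\|$ in operator norm and the growth of $\det H$ prevents loss of rank.

Finally, consider nonlinear neurons. Let $\rho=\Delta+\delta$ and $g(z)=z\phi'(z)$, and write $z_s=(a_s)_i$. Since $\mathrm E[v\mid a_\delta]=0$,
$$\tfrac12\frac d{dt}\|A_i\|^2=\mathrm E[g(z_0)\,v_i]=\mathrm E\big[(g(z_0)-g(z_\delta))\,v_i\big].$$
We have $s_i^2=O(\rho)$, and both regression matrices equal $I+O(\rho)$. So Eq. S2 gives $v_i=z_\Delta-z_\delta+O(\rho)$ in $L^2$. Since $g''$ grows at most linearly,
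$$g(z_0)-g(z_\delta)=g'(z_\delta)(z_0-z_\delta)+O(\rho)\quad\text{in }L^2.$$
Both increments, $z_0-z_\delta$ and $z_\Delta-z_\delta$, are Gaussian of size $O(\rho^{1/2})$. Each differs by $O(\rho)$ from its component independent of $z_\delta$. The expectation therefore equals
$$\mathrm E[g'(z_\delta)]\;\mathrm E[(z_0-z_\delta)(z_\Delta-z_\delta)]+O(\rho^{3/2}).$$
The first factor is $\mathrm E[\xi^2\phi'(\|A_i\|\xi)]$, by Gaussian integration by parts. The second is
$$(H_\Delta-H_\delta-H_\varepsilon+H_0)_{ii}=(\delta-\Delta+\varepsilon)\,(ALA^T)_{ii}+O(\rho^2).$$
Since $\delta-\Delta+\varepsilon=2\max(\delta-\Delta,0)$, Eq. 3 follows. ∎
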